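# Noisy Subspace Recovery Beyond Quadratically Many Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit provably learns a $d$-dimensional subspace of $\mathbb R^D$ from $N$ noisy inliers among $O(N^2)$ random outliers. With more outliers one can fall back on RANSAC, which needs about $\alpha^{-d}$ trials at inlier fraction $\alpha$. We give a sampling method whose number of polynomial-time trials, $(\alpha\varepsilon)^{-O(\varepsilon^{-2}\log(1/\alpha))}$, does not depend on the dimension. It needs only $O(d/\varepsilon)$ sub-Gaussian inliers and allows arbitrary outliers. It outputs a list of subspaces of dimension at most $(1+\varepsilon)d$, one of which fits the inliers to within $O(\varepsilon^{-3/2})$ times a spectral measure of the noise.

The list and the extra dimensions can be removed for noiseless data in general position, and in the random spherical model with small noise. In that model, at any fixed relative dimension $d/D\in[1/2,1)$, nearly linearly many inliers are identified exactly among any polynomial number of outliers in quasi-polynomial time. For $d/D\ge3/4$ and $N^{2+\Omega(1)}$ outliers, we prove a lower bound against low-order statistics that matches the number of points sampled per trial, until that number reaches order $D$.

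## 1. Introduction

Robust subspace recovery asks for a $d$-dimensional subspace $\mathcal S\subset\mathbb R^D$, given $n=N+M$ points of which $N$ lie near $\mathcal S$ and $M$ are outliers. We write $c=D-d$ for the codimension. The difficult case is that of *high relative dimension*, where $c/D$ is small.

The classical method is RANSAC (Fischler & Bolles, 1981). A trial draws $d$ points and succeeds only if all are inliers, so the number of trials is exponential in $d$. Dual Principal Component Pursuit (DPCP) replaces sampling by non-convex $\ell_1$ minimization (Tsakiris & Vidal, 2018). For uniformly distributed data it tolerates $M=O(N^2)$ outliers (Zhu et al., 2018), and Ding et al. (2019) proved that this remains true when the inliers are noisy.

These results leave open the cost of going past $N^2$ outliers. Suppose that $d=0.99D$, that $N$ is nearly linear in $D$, and that $M=D^{10}$. The data still determine $\mathcal S$, but to our knowledge no subexponential algorithm was known to find it, even for uniform outliers and no noise (see §5).

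We show that quasi-polynomial time is enough. A sample does not have to span the subspace. Each sampled inlier can instead be used to reweight the whole dataset, and then $O((D/c)^2\log(n/N))$ samples do the work of RANSAC's $d$. Our contributions are as follows.

- **Arbitrary outliers (§2).** Under a deterministic condition on the inliers alone, a dimension-free number of trials produces a subspace of dimension at most $(1+\varepsilon)d$ that fits the inliers. Its error is linear in the noise level. The condition holds for $O(d/\varepsilon)$ sub-Gaussian inliers of any covariance.
- **Exact recovery (§3.1).** For such inliers and noiseless data in general position, we recover $\mathcal S$ itself at every inlier fraction. The algorithms of Hardt & Moitra (2013) need a fraction above $d/D$.
- **The noisy spherical model (§3.2).** In the model of Ding et al. (2019), we label every point correctly in time $n^{O((D/c)^2\log n)}$. This needs $\log n\lesssim c\le D/2$, $N\gtrsim(D^2/c)\log^2n$, and noise $\sigma\lesssim(c/D)^2$.
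- **A matching restricted lower bound (§4).** Let $c\le D/4$ and $n\ge N^{2+\Omega(1)}$. Sums of functions of $k$ points at a time cannot even detect $\mathcal S$ unless $k\gtrsim\min\{D,(D/c)^2\log n\}$.

## 2. Recovery with Arbitrary Outliers

### 2.1. Background and motivation

The data are $x_1,\dots,x_n\in\mathbb R^D$, scaled by a common factor so that $\|x_i\|\le1$. An unknown set $I$ of size $N$ indexes the inliers, and $\alpha>0$ is a known lower bound on $N/n$. For $i\in I$ we have $x_i=a_i+e_i$ with $a_i\in\mathcal S$. We write $\mathbb E_I$ for the average over $i\in I$ and usually drop the index. The noise has *level* $\sigma$ if

$$
\mathbb E_I\|e\|^2\le\sigma^2,\qquad \mathbb E_I\langle e,v\rangle^2\le\frac{\sigma^2}{d}\|v\|^2\quad\text{for all }v. \tag{1}
$$

The noise need not be random. Nothing is assumed about the outliers in this section. The letter $C$ denotes constants that may change from line to line.

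Algorithm 1 maintains a probability vector $w$ on the data. Imagine whitening the data under $w$. If the weighted data fill noticeably more than $d$ dimensions, there are two possibilities.

- The inliers are shorter than the average point. Penalizing long points then moves weight toward the inliers.
- The inliers are not shorter. Being confined to $d$ dimensions, they then have variance above one in some directions, and many inliers themselves point in such directions. Rewarding correlation with one of those inliers moves weight toward the inliers as a group.

The algorithm guesses which case holds.

> **Algorithm 1** (one trial)
>
> **Input:** the data, $d$, $\alpha$, and parameters $\sigma>0$, $\varepsilon\in(0,1/4]$, $\eta\in(0,1]$.
>
> **Initialization:** $\delta=\varepsilon/100$, $\gamma=\sigma^2/(\delta^2d)$, $d'=\min\{D,\lfloor(1+\varepsilon)d\rfloor\}$, $T=\lfloor\log(1/\alpha)/(\eta\delta)\rfloor$, and $w_i=1/n$.
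>
> **for** rounds $0,1,\dots,T$ **do**
>
> 1. *Clip.* Set all $s_i=1$. Keep the following quantities updated as $s$ changes:
> $$\Sigma=\sum_iw_is_ix_ix_i^\top,\qquad B=(\Sigma+\gamma\,\mathrm{Id})^{-1},\qquad p_i=x_i^\top Bx_i/d.$$
> While some $i$ has $\eta s_ip_i>1/2$, halve $s_i$.
> 2. *Record* the span $V$ of the top $d'$ eigenvectors of $\Sigma$.
> 3. *Move.* With probability $1/2$, **filter**: $w_i\leftarrow w_i(1-\eta s_ip_i)$.
> Otherwise draw $j$ uniformly from $\{1,\dots,n\}$ and **boost**: $w_i\leftarrow w_i(1+\eta s_i\langle x_i,v_j\rangle^2)$, where $v_j=Bx_j/(x_j^\top Bx_j)^{1/2}$ (and $v_j=0$ if $x_j=0$).
> 4. Rescale $w$ to sum to one.

Halving an $s_i$ increases $B$ in the semidefinite order, so no $p_j$ decreases during Step 1. Once $s_i$ has been halved, $\eta s_ip_i>1/4$ therefore holds for the rest of that step. At its end,

$$
\eta s_ip_i\le\tfrac12,\qquad 1/s_i\le1+4\eta p_i. \tag{2}
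$$

Since $p_i\le1/\sigma^2$, each $s_i$ is halved at most $\log_2(1+4/\sigma^2)$ times. A trial thus takes time polynomial in $n$, $D$, $T$ and $\log(2+1/\sigma)$. Throughout, time counts real arithmetic operations, and an eigendecomposition has polynomial cost.

### 2.2. A geometric quantity and its concentration

We need the variance of the inliers in any direction not to come from a few points. For $q\ge0$ let

$$
\Theta(q)=q-\frac q{1+\eta q}=\frac{\eta q^2}{1+\eta q}.
$$

This function is convex, nondecreasing and 1-Lipschitz. It also satisfies

$$
q\le1/\eta+\Theta(q),\qquad\Theta(\lambda q)\le\lambda^2\Theta(q)\quad(\lambda\ge1). \tag{3}
$$

**Definition 1.** The inliers are *$(\eta,\delta)$-spread* if $\mathbb E_I\Theta(\langle a,v\rangle^2)\le\delta$ for every $v$ with $\mathbb E_I\langle a,v\rangle^2\le1$.

The condition is preserved by linear maps. It holds with $\delta=\kappa\eta$ whenever $\mathbb E_I\langle a,v\rangle^4\le\kappa(\mathbb E_I\langle a,v\rangle^2)^2$ for all $v$. It also extends from squares to quadratic forms.

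**Lemma 1.** *Let the inliers be $(\eta,\delta)$-spread, let $H\succeq0$, and suppose $\mathbb E_I\,a^\top Ha\le\lambda$ with $\lambda\ge1$. Then $\mathbb E_I\Theta(a^\top Ha)\le\lambda^2\delta$.*

*Proof.* Diagonalize $H$ and discard the terms that vanish on all inliers. This gives $a^\top Ha/\lambda=\sum_l\beta_l\langle a,u_l\rangle^2$ with $\mathbb E_I\langle a,u_l\rangle^2=1$, $\beta_l\ge0$ and $\sum_l\beta_l\le1$. Apply convexity, $\Theta(0)=0$, and (3). ∎

Call the inliers *$K$-sub-Gaussian* if $a_i=Ag_i$, where $A$ is any $D\times d$ matrix with range $\mathcal S$ and the $g_i\in\mathbb R^d$ are i.i.d. with $\mathbb Egg^\top=\mathrm{Id}$ and $\mathbb E\exp(\langle g,u\rangle^2/K^2)\le2$ for all unit $u$. Uniform points on the unit sphere of $\mathcal S$ qualify, with an absolute constant $K$.

We use the following standard bound (Vershynin, 2012, Theorem 5.39). If $G$ has $m$ such vectors of $\mathbb R^p$ as its rows, then with probability at least $1-2e^{-z^2}$,

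$$
\big|\,\|Gu\|-\sqrt m\,\big|\le C_K(\sqrt p+z)\quad\text{for all unit }u. \tag{4}
$$

**Lemma 2.** *There are $C_0,C_1\ge1$ depending only on $K$ such that the following holds. If $\delta\in(0,1)$ and $N\ge C_1d/\delta$, then $K$-sub-Gaussian inliers are $(\delta/C_0,\delta)$-spread with probability at least $1-2e^{-d}$.*

*Proof.* Since $\langle a_i,v\rangle=\langle g_i,A^\top v\rangle$, it suffices to treat the $g_i$. Fix a unit $u$, and put $q=\langle g,u\rangle^2$ and $b=1/(2K^2)$. As $\Theta(q)\le\min(q,\eta q^2)$,

$$
\mathbb Ee^{b\Theta(q)}\le1+b\eta\,\mathbb E[q^2e^{bq}]\le e^{b\eta C'}
$$

for some $C'=C'(K)$. By Markov's inequality, $F(u):=\mathbb E_I\Theta(\langle g,u\rangle^2)$ exceeds $(C'+1)\eta$ with probability at most $e^{-b\eta N}$.

Set $C_0=64(C'+1)$ and $\eta=\delta/C_0$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. For large $C_1$, with probability at least $1-2e^{-d}$ we have both $F\le\delta/64$ on $\mathcal N$ and, by (4), $\mathbb E_Igg^\top\succeq\mathrm{Id}/2$.

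Any $v$ with $\mathbb E_I\langle g,v\rangle^2\le1$ then has $\|v\|\le\sqrt2$, so it lies in the convex hull of $2\sqrt2\,\mathcal N$. Since $F$ is convex, (3) gives $F(v)\le64\max_{\mathcal N}F\le\delta$. ∎

### 2.3. Geometry of one round

In this subsection the inliers are $(\eta,\delta)$-spread and (1) holds. Recall that $\delta\le1/400$. We measure progress by

$$
\Phi(w)=\mathbb E_I\log\frac1{Nw_i}.
$$

This is the relative entropy of the uniform distribution on $I$ with respect to $w$. It is always nonnegative, and initially it is at most $\log(1/\alpha)$.

Fix a round. After Step 1, define

$$
t=\mathbb E_I\,a^\top Ba/d,\qquad r=\sum_iw_is_ip_i=\operatorname{tr}(\Sigma B)/d,\qquad t_0=1+70\delta,\qquad r_0=1+81\delta.
$$

Since $B\preceq\mathrm{Id}/\gamma$, we have $\|v_j\|^2\le1/\gamma$. Hence (1) gives

$$
\mathbb E_I\,e^\top Be\le\delta^2d,\qquad\mathbb E_I\langle e,v_j\rangle^2\le\delta^2\quad\text{for every }j. \tag{5}
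$$

For $i\in I$ put $\nu_i=(1+1/\delta)\,e_i^\top Be_i/d$. Then

$$
p_i\le(1+\delta)\,a_i^\top Ba_i/d+\nu_i,\qquad\mathbb E_I\nu\le2\delta. \tag{6}
$$

Combining (6) with Lemma 1 and the Lipschitz property of $\Theta$, we get

$$
t\le t_0\quad\Longrightarrow\quad\mathbb E_Ip\le1+74\delta\quad\text{and}\quad\mathbb E_I\Theta(p)\le4\delta. \tag{7}
$$

The next three lemmas cover all values of $(t,r)$.

**Lemma 3** (Success). *If $t\le t_0$ and $r\le r_0$, the recorded subspace satisfies $\mathbb E_I\operatorname{dist}(x,V)^2\le2\sigma^2/\delta^3$.*

*Proof.* Each eigenvalue of $\Sigma$ that is at least $\gamma/\delta$ contributes at least $1/(1+\delta)$ to $\operatorname{tr}(\Sigma B)$. There are therefore at most $(1+\delta)r_0d\le(1+\varepsilon)d$ of them, and their eigenvectors lie in $V$. On $V^\perp$ the eigenvalues of $B^{-1}$ are thus at most $\gamma(1+1/\delta)$. It follows that

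$$
\operatorname{dist}(x_i,V)^2\le\gamma(1+1/\delta)\,d\,p_i=(1+\delta)\sigma^2p_i/\delta^3.
$$

Average over $I$ and use (7). ∎

**Lemma 4** (Filtering). *If $t\le t_0$ and $r>r_0$, filtering decreases $\Phi$ by at least $\eta\delta$.*

*Proof.* Put $z_i=\eta s_ip_i$. By (2), $z_i\le\min(\eta p_i,1/2)$, so

$$
-\log(1-z_i)\le z_i+z_i^2\le\eta p_i+\eta p_i\min(\eta p_i,\tfrac12)\le\eta p_i+\tfrac32\eta\,\Theta(p_i).
$$

By (7), the inlier average of the right side is at most $\eta(1+80\delta)$. Before rescaling, the weights sum to $1-\eta r$. So $\Phi$ changes by at most $\eta(1+80\delta)+\log(1-\eta r)\le-\eta\delta$. ∎

**Lemma 5** (Boosting). *If $t>t_0$, there are at least $\eta\delta N$ indices $j\in I$ for which boosting decreases $\Phi$ by at least $\eta\delta$.*

*Proof. Step 1: many inliers point in directions of large inlier variance.* For a vector $y$ write $\tilde y=B^{1/2}y/\sqrt t$. The matrix $\Gamma=\mathbb E_I\tilde a\tilde a^\top$ has trace $d$ and rank at most $d$. Obtain $H$ from $\Gamma$ by replacing each eigenvalue $\mu$ with $\min(\mu,2)$. Summing $\mu\min(\mu,2)\ge2\mu-1$ over the nonzero eigenvalues gives $\operatorname{tr}(H\Gamma)\ge d$.

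Let $G=H-(1-16\delta)\mathrm{Id}$. Then $\|G\|\le2$ and $\mathbb E_I\tilde a^\top G\tilde a\ge16\delta d$. Since $t\ge1$, (5) gives $\mathbb E_I\|\tilde e\|^2\le\delta^2d$. Put $f_j=\tilde x_j^\top G\tilde x_j/d$. By Cauchy–Schwarz,

$$
\mathbb E_If\ge16\delta-4\delta-2\delta^2\ge10\delta.
$$

In the other direction, (3) gives $f_j\le2p_j/t\le2/\eta+2\Theta(p_j/t)$. By (6) and Lemma 1, $\mathbb E_I\Theta(p/t)\le(1+\delta)^2\delta+2\delta\le4\delta$. If $\pi$ is the fraction of inliers with $f_j>0$, we conclude that $10\delta\le2\pi/\eta+8\delta$. Thus $\pi\ge\eta\delta$.

For each such $j$, the inequality $\Gamma\succeq H$ yields

$$
\mathbb E_I\langle a,v_j\rangle^2=t\,\frac{\tilde x_j^\top\Gamma\tilde x_j}{\|\tilde x_j\|^2}\ge(1-16\delta)\,t. \tag{8}
$$

*Step 2: each of these directions gives progress.* Fix such a $j$ and set

$$
v=v_j,\qquad\lambda=t_0/t<1,\qquad\xi_i=\langle x_i,v\rangle^2,\qquad q_i=(1+46\delta)\frac{\langle a_i,v\rangle^2}{\mathbb E_I\langle a,v\rangle^2}.
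$$

We have $(y+z)^2\ge(1-\delta)y^2-z^2/\delta$ for all real $y,z$, and $(1-\delta)(1-16\delta)t_0\ge1+46\delta$. Together with (8), these give

$$
\lambda\xi_i\ge q_i-\langle e_i,v\rangle^2/\delta\qquad(i\in I). \tag{9}
$$

The function $h_i(z)=z/(1+4\eta\lambda p_i+\eta z)$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, and $h_i(z)\ge z-\Theta(z+4\lambda p_i)$. Using in turn $\log(1+z)\ge z/(1+z)$, (2) with $\lambda<1$, and (9),

$$
\frac1\eta\log(1+\eta s_i\xi_i)\ge\frac{\xi_i}{1/s_i+\eta\xi_i}\ge h_i(\lambda\xi_i)\ge q_i-\Theta(q_i+4\lambda p_i)-\frac{\langle e_i,v\rangle^2}\delta. \tag{10}
$$

By (6), $q_i+4\lambda p_i$ is at most $4\nu_i$ plus a nonnegative quadratic form in $a_i$. That form has average $1+46\delta+4(1+\delta)t_0\le6$. Lemma 1 therefore gives $\mathbb E_I\Theta(q+4\lambda p)\le36\delta+8\delta$. Averaging (10) and using (5),

$$
\mathbb E_I\log(1+\eta s\xi)\ge\eta(1+46\delta-44\delta-\delta)=\eta(1+\delta).
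$$

Before rescaling, the weights sum to $1+\eta v^\top\Sigma v\le1+\eta v^\top B^{-1}v=1+\eta$. So $\Phi$ decreases by at least $\eta(1+\delta)-\log(1+\eta)\ge\eta\delta$. ∎

### 2.4. Global guarantee

**Theorem 1.** *Suppose the inliers are $(\eta,\delta)$-spread with $\delta=\varepsilon/100$, and the noise has level $\sigma$. For any outliers, with probability at least $(\alpha\eta\delta/2)^T$, one trial of Algorithm 1 records a subspace $V$ with*

$$
\dim V\le(1+\varepsilon)d,\qquad\mathbb E_I\operatorname{dist}(x,V)^2\le2\sigma^2/\delta^3. \tag{11}
$$

*Proof.* Call a round *terminal* if Lemma 3 applies. Call a move *good* if it decreases $\Phi$ by at least $\eta\delta$. By Lemmas 4 and 5, a nonterminal round makes a good move with conditional probability at least $\alpha\eta\delta/2$. With probability at least $(\alpha\eta\delta/2)^T$, this happens in every nonterminal round among $0,\dots,T-1$.

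On that event, suppose none of the rounds $0,\dots,T$ is terminal. Round $T$ then starts with $\Phi\le\log(1/\alpha)-T\eta\delta<\eta\delta$, and a good move exists there too. It would make $\Phi$ negative, which is impossible. ∎

Combining Theorem 1 with Lemma 2 gives the probabilistic form.

**Theorem 2.** *Let $\varepsilon\in(0,1/4]$ and let there be $N\ge Cd/\varepsilon$ $K$-sub-Gaussian inliers, where $C$ depends only on $K$. With probability at least $1-2e^{-d}$ over the $a_i$, the following holds for all noise of level $\sigma$ and all outliers with $N/n\ge\alpha$. After*

$$
\Big\lceil(\alpha\varepsilon)^{-C\varepsilon^{-2}\log(1/\alpha)}\,\log(1/\zeta)\Big\rceil \tag{12}
$$

*independent trials with $\eta=\delta/C_0$, with probability at least $1-\zeta$ some recorded $V$ has dimension at most $(1+\varepsilon)d$ and root mean square distance at most $C\sigma/\varepsilon^{3/2}$ from the inliers.*

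The outliers may be chosen after seeing the inliers, and the required $N$ does not depend on $M$. For fixed $\varepsilon$ and $\zeta$, the number of trials is constant when $\alpha$ is constant, and it is $n^{O(\log n)}$ for every $\alpha\ge1/n$.

## 3. Removing the Extra Dimensions

Arbitrary outliers can all be placed in a $(d+1)$-dimensional space containing $\mathcal S$, which turns the task into hyperplane recovery. To benefit from the codimension when recovering $\mathcal S$ itself, we therefore need some assumption on the outliers. In this section $\varepsilon=c/(4D)$, so that $d'\le d+c/4<D$.

### 3.1. Noiseless data in general position

As in Hardt & Moitra (2013), noiseless data are in *general position* if every set of at most $D$ points containing at most $d$ inliers is linearly independent. Let $\varsigma\in(0,1]$ be a known lower bound on the least singular value of every linearly independent set of data points. The running time depends on $\varsigma$ only through $\log(1/\varsigma)$, which plays the role of the bit length.

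**Theorem 3.** *Suppose the data are noiseless and in general position, $N>d$, and the inliers are $(\eta,\delta)$-spread with $\delta=c/(400D)$. There is a procedure, running in time polynomial in $n$, $D$, $T$ and $\log(1/\varsigma)$, that returns $\mathcal S$ with probability at least $(\alpha\eta\delta/2)^T$ and never returns another subspace.*

*In particular, for $N\ge CdD/c$ sub-Gaussian inliers, on the event of Lemma 2, the number of repetitions in (12) recovers $\mathcal S$ with probability at least $1-\zeta$.*

*Proof.* Put $\theta=\varsigma/(2\sqrt D)$ and run a trial with $\sigma^2=\delta^3\theta^2/(2n)$. For each recorded $V$, let $Z$ be the set of points within distance $\theta$ of $V$. If some $Z$ is linearly dependent, find a minimal dependent subset of it and return the span of that subset.

Any $d'+1$ points of $Z$ form a matrix within $\sqrt D\,\theta<\varsigma$ of a matrix of rank at most $d'$, so they are dependent. A minimal dependent subset of $Z$ thus has at most $d'+1\le D$ points. By general position it contains $d+1$ inliers, and by minimality it contains nothing else. Its span is $\mathcal S$.

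If $V$ satisfies (11), every inlier has squared distance at most $2N\sigma^2/\delta^3\le\theta^2$ from $V$. Then $Z$ contains all $N>d$ inliers and is dependent. ∎

### 3.2. The noisy spherical model

**Definition 2** (Random spherical model; Ding et al., 2019). All points are independent. Each outlier is uniform on $\mathbb S^{D-1}$. Each inlier is $y/\|y\|$ with $y\sim\mathcal N(0,P_{\mathcal S}/d+\sigma^2\mathrm{Id}/D)$, where $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$.

Let $\theta=\frac1{10}\sqrt{c/D}$. After running the trials, we finish as follows.

1. Choose the recorded subspace with the largest *consensus set* $Z$, the set of points within distance $\theta$ of it.
2. Let $\widehat{\mathcal S}$ be the span of the top $d$ left singular vectors of the matrix with columns $Z$.
3. Label as inliers the data points within distance $\theta$ of $\widehat{\mathcal S}$.

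**Theorem 4.** *There is an absolute constant $C$ with the following property. In the random spherical model, suppose that*

$$
C\log n\le c\le D/2,\qquad N\ge C\,\frac{D^2}c\log^2n,\qquad\sigma\le\frac1C\Big(\frac cD\Big)^2.
$$

*Then the procedure above, with $n^{C(D/c)^2\log n}$ trials, labels all $n$ points correctly with probability at least $1-1/n$.*

Once the labels are known, any estimator can be applied to the inliers alone. The outliers therefore cause no loss of accuracy.

*Proof.* For large $C$, the properties of the data listed below hold simultaneously with probability at least $1-1/(2n)$. Note that $c\le d$ and $D\le n$.

*Inliers.* Write $x_i=\sqrt{1-\rho_i^2}\,a_i+\rho_ib_i$, where $a_i$ and $b_i$ are uniform on the unit spheres of $\mathcal S$ and $\mathcal S^\perp$. Chi-squared tail bounds give $\rho_i\le2\sigma\sqrt{c/D}$ for all $i\in I$. By (4),

$$
\frac1{2d}P_{\mathcal S}\preceq\mathbb E_Iaa^\top\preceq\frac2dP_{\mathcal S},\qquad\|\mathbb E_Ibb^\top\|\le\frac2c. \tag{13}
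$$

The vector $e_i=x_i-a_i$ is a combination of $a_i$ and $b_i$ with coefficients of size at most $\rho_i$. Hence $\|e_i\|\le4\sigma$, and for unit $v$,

$$
\mathbb E_I\langle e,v\rangle^2\le8\sigma^2\frac cD\Big(\frac2c+\frac2d\Big)\le\frac{32\sigma^2}D.
$$

So the noise has level $6\sigma$.

By Lemma 2, the $a_i$ are $(\delta/C_0,\delta)$-spread for $\delta=c/(400D)$. They are also $(\eta_0,1/4)$-spread for $\eta_0=1/(4C_0)$. Put $\beta=\eta_0/8$. By (3), any $2\beta N$ inliers carry at most a fraction $2\beta/\eta_0+1/4=1/2$ of the second moment in each direction. With (13) this gives

$$
\sum_{i\in J}a_ia_i^\top\succeq\frac N{4d}P_{\mathcal S}\qquad\text{for all }J\subset I\text{ with }|J|\ge(1-2\beta)N. \tag{14}
$$

*Outliers.* For a fixed subspace of codimension $c'$ and $z<1$, a uniform point has squared distance at most $zc'/D$ from it with probability at most $(ez)^{c'/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2). If $c'\ge c/2$, the point is thus within $2\theta$ of the subspace with probability at most $e^{-c/4}$. In particular, all outliers are farther than $2\theta$ from $\mathcal S$.

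The orthonormal $D\times(D-d')$ frames have a $\theta$-net in operator norm of size at most $(3/\theta)^{Dc}$. The probability that some $d'$-dimensional subspace has $m$ outliers within distance $\theta$ is therefore at most

$$
(3/\theta)^{Dc}\,n^me^{-cm/4}.
$$

This is below $n^{-3}$ for $m=\lceil C_2D\log n\rceil$ with an absolute constant $C_2$. Hence every consensus set contains fewer than $m$ outliers, and $m\le\beta N$. Next, apply (4) with $z^2=3m\log n$ and take a union bound. Every set of at most $m$ outliers then forms a matrix of norm $O(\log n)$.

*The trials.* Run them with $\alpha=1/n$, $\eta=\delta/C_0$ and noise parameter $\bar\sigma=\kappa(c/D)^2$. Choose the absolute constant $\kappa$ so that $2\bar\sigma^2/\delta^3\le\beta\theta^2$. For large $C$ we have $6\sigma\le\bar\sigma$. By Theorem 1, with probability at least $1-1/(2n)$ some recorded subspace satisfies $\mathbb E_I\operatorname{dist}(x,V)^2\le\beta\theta^2$.

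By Markov's inequality, its consensus set has at least $(1-\beta)N$ points. The largest consensus set $Z$ therefore contains at least $(1-2\beta)N$ inliers.

*The final step.* Write the matrix with columns $Z$ as $X=A+E$, where $A$ has $a_i$ in the inlier columns and zero elsewhere. By (14), $A$ has range $\mathcal S$ and $d$-th singular value at least $\sqrt{N/(4d)}$. Also $\|E\|=O(\sigma\sqrt{N/d}+\log n)$. The $(d+1)$-st singular value of $X$ is at most $\|E\|$, so $\|(\mathrm{Id}-P_{\widehat{\mathcal S}})A\|\le2\|E\|$. Hence

$$
\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|=O\big(\sigma+\sqrt{d/N}\log n\big)\le\theta/2
$$

for large $C$. Every inlier is then within $\theta/2+4\sigma\le\theta$ of $\widehat{\mathcal S}$, while every outlier is farther than $3\theta/2$. ∎

## 4. How Many Points Must Be Examined Together?

A trial in Theorem 4 samples $O((D/c)^2\log n)$ points. We now show that this is also the order at which the subspace first becomes visible to statistics of a few points at a time.

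Let $\mathbb Q$ be the law of $n$ independent uniform points on $\mathbb S^{D-1}$. Under $\mathbb P$, draw $\mathcal S$ uniformly, and let each point independently be an inlier of Definition 2 with probability $\alpha$ and an outlier otherwise. Here $N=\alpha n$ is the expected number of inliers, and we put $\omega=N^2/n$.

A *$k$-point statistic* is a sum of functions in $L^2(\mathbb Q)$, each depending on at most $k$ data points. This class contains all polynomials of degree at most $k$. It is the class of low coordinate degree functions (see Brennan et al., 2021; Kunisky, 2024).

**Theorem 5.** *Let $c\le D/4$ and $k\le D/8$.*

*(i) If $\omega\le1$ and $k\le\frac18(D/c)^2\log(1/\omega)$, then for every $\sigma\ge0$ and every $k$-point statistic $f$,*

$$
(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le2\sqrt\omega\,\operatorname{Var}_{\mathbb Q}f.
$$

*(ii) If $\sigma=0$ and $k\ge1+64(D/c)^2\log n$, there is a $k$-point statistic that is zero with $\mathbb Q$-probability at least $1-n^{-k}$. Given that there are at least $k$ inliers, it is positive with $\mathbb P$-probability at least $1-n^{-2k}$.*

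*Proof.* Let $L_j$ be the density of $j$ inliers, averaged over $\mathcal S$, with respect to $j$ uniform points. We first compute it for $\sigma=0$ and $j\le k$.

Let $\beta_i$ be the squared distance of point $i+1$ from the span $U$ of the first $i$ points. Given those points, under either law the next one is invariant under orthogonal maps of $U$ and of $U^\perp$. Its $\beta_i$ has law $\mathrm{Beta}(\frac{d-i}2,\frac i2)$ for inliers and $\mathrm{Beta}(\frac{D-i}2,\frac i2)$ for uniform points. The $\beta_i$ are thus independent, and

$$
L_j=\prod_{i=1}^{j-1}\beta_i^{-c/2}e^{-g_i(c/2)},\qquad g_i(z):=\log\mathbb E_{\mathbb Q}\beta_i^{-z}.
$$

Up to an additive constant, $g_i(z)=\log\Gamma(\frac{D-i}2-z)-\log\Gamma(\frac D2-z)$. Therefore

$$
g_i''(z)=\sum_{l\ge0}\Big[\big(l+\tfrac{D-i}2-z\big)^{-2}-\big(l+\tfrac D2-z\big)^{-2}\Big].
$$

The product is empty unless $j\ge2$, in which case $D\ge16$. For $z\in[0,c]$, the $l$-th term lies between $i(l+D/2)^{-3}$ and $i(l+3D/16)^{-3}$. Comparing the sums with integrals gives $2i/D^2\le g_i''(z)\le29i/D^2$. Since $g_i(0)=0$, taking second differences yields

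$$
\mathbb E_{\mathbb Q}L_j^2=\prod_ie^{g_i(c)-2g_i(c/2)}\le e^{4c^2j^2/D^2},\qquad
\mathbb E_{\mathbb Q}\sqrt{L_j}=\prod_ie^{g_i(c/4)-g_i(c/2)/2}\le e^{-c^2j(j-1)/(32D^2)}. \tag{15}
$$

For $\sigma>0$, consider the random map that sends $x$ to the normalization of $Rx+\sigma y/\sqrt D$, where $dR^2\sim\chi^2_d$ and $y$ is standard Gaussian. It turns noiseless inliers into noisy ones and preserves the uniform law. By Jensen's inequality, the first bound in (15) therefore holds for every $\sigma$.

(i) Take the orthogonal Hoeffding decomposition $f-\mathbb E_{\mathbb Q}f=\sum_{1\le|J|\le k}f_J$. Here $f_J$ depends only on the points in $J$ and has mean zero in each of them. Under $\mathbb P$, the mean of $f_J$ thus vanishes conditionally on any labeling in which $J$ contains an outlier. Hence $\mathbb E_{\mathbb P}f_J=\alpha^{|J|}\mathbb E_{\mathbb Q}[f_JL_{|J|}]$. By Cauchy–Schwarz and (15),

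$$
(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\sum_{j=1}^k\binom nj\alpha^{2j}e^{4c^2j^2/D^2}\le\operatorname{Var}_{\mathbb Q}f\sum_{j\ge1}\frac{\omega^{j/2}}{j!}.
$$

The last sum is at most $2\sqrt\omega$.

(ii) Count the $k$-subsets on which $L_k\ge1$. A subset of uniform points is counted with probability at most $\mathbb E_{\mathbb Q}\sqrt{L_k}\le n^{-2k}$, and there are at most $n^k$ subsets. A subset of inliers is missed with probability $\mathbb E_{\mathbb Q}[L_k\mathbf 1_{L_k<1}]\le\mathbb E_{\mathbb Q}\sqrt{L_k}\le n^{-2k}$. ∎

If $n\ge N^{2+\tau}$ for a fixed $\tau>0$, then $\log(1/\omega)\ge\frac\tau{2+\tau}\log n$. Parts (i) and (ii) then agree up to a constant factor with each other and with the sample size in Theorem 4, as long as that size is below $D/8$. For $c\lesssim\sqrt{D\log n}$, part (i) requires order $D$ points, as RANSAC does.

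Theorem 5 concerns a restricted class of tests and is not a lower bound on the running time of all algorithms. Jia & Vijayaraghavan (2026) exhibit a different subspace model in which low-degree predictions fail.

## 5. Comparison with the State of the Art

### 5.1. DPCP and RANSAC

The guarantees for DPCP (Zhu et al., 2018; Ding et al., 2019) need well-distributed outliers, and in the spherical model they need $M=O(N^2)$. Theorem 2 needs neither. Theorem 4 covers the same model with any polynomial $M$.

Compared with RANSAC's $\alpha^{-d}$ trials, (12) replaces the exponent $d$ by $O((D/c)^2\log(D/(\alpha c)))$. This is an improvement once $c\gg\sqrt{D\log n}$, a range in which $d/D$ may tend to one. There is no improvement for hyperplanes. DPCP is much faster within its own range, and we have not optimized our constants.

### 5.2. Methods for data in general position

Hardt & Moitra (2013) and Zhang (2016) recover $\mathcal S$ when $N/n>d/D$, and Lerman & Zhang (2026) study the transition of Tyler's estimator at this threshold. Hardt and Moitra also show that the worst-case problem below the threshold is hard under the Small Set Expansion hypothesis. Theorem 3 does not conflict with this, because it assumes spread inliers. For sub-Gaussian inliers and fixed $d/D<1$, it runs in polynomial time at every constant inlier fraction.

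Bhaskara et al. (2019) reach fractions of order $(d/D)^\ell$ for randomly perturbed outliers by passing to $\ell$-th tensor powers. The inliers must then outnumber the dimension of the lifted subspace. At fixed $d/D$ and polynomially small $\alpha$, this means superpolynomially many inliers, whereas Theorem 3 needs $O(d)$.

### 5.3. List-decodable methods

The closest results for arbitrary outliers are those of Raghavendra & Yau (2020) and Bakshi & Kothari (2021), and the covariance estimator of Diakonikolas et al. (2023). Their lists have size $O(1/\alpha)$, which is much shorter than ours, and the subspace algorithms use no extra dimensions. However, these methods either take time $D^{\operatorname{poly}(1/\alpha)}$ or have Frobenius error polynomial in $1/\alpha$. When $\alpha$ is a sufficiently large negative power of $D$, the first kind of bound is exponential and the second is vacuous for subspace recovery.

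### 5.4. Origins of the technique

The entropy potential is the standard one for multiplicative weights (Arora et al., 2012). Removing points of large Mahalanobis norm appears in Dunagan & Vempala (2004), and filtering is central to Diakonikolas et al. (2016). The clipping step is a coarse form of an M-estimator of scatter (Maronna, 1976). Rahmani & Atia (2017) score points by their mutual correlations, and Barak et al. (2017) reweight distributions by squares of polynomials. The main new ingredient is the alternative in Lemmas 3–5: until the subspace is found, either filtering or a single sampled inlier makes an amount of progress that does not depend on the dimension.
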